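# Lenient Regret and Good-Action Identification with an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian process (GP) bandits in which the threshold for a "good enough" action is known, but the kernel and the RKHS norm are not. Suppose that the kernel is stationary, has effective dimension $s$ at accuracy $\Delta$, and belongs to a family with $H$ hyperparameters, where $H=\infty$ is allowed. We show that the worst-case number of samples needed to find a good action is
$$\widetilde\Theta\big(s\min\{s,H\}/\Delta^2\big),$$
and that the same holds for the total number of bad actions over an unlimited horizon. A known kernel requires only $\widetilde O(s/\Delta^2)$ samples. Thus, a few unknown hyperparameters cost only logarithmic factors, while an entirely unknown stationary kernel squares the effective dimension. We also show that polynomially many candidate kernels can raise the hinge regret from order $1/\Delta$ to order $1/\Delta^2$. They can likewise raise the standard regret from $\sqrt T$ to $T^{2/3}$, even when every candidate has polylogarithmic information gain.

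## 1 Introduction

The theory of GP bandits is now fairly complete when the kernel and a bound on the reproducing kernel Hilbert space (RKHS) norm are given. The cumulative regret then scales as $\sqrt{T\gamma_T}$ up to logarithmic factors, where $\gamma_T$ is the maximum information gain (Camilleri et al., 2021; Li & Scarlett, 2022; Ma & Scarlett, 2026). In applications, however, the kernel is usually learned from the same samples that are used for optimization.

This difference matters particularly when the goal is to stop playing bad actions altogether. Cai, Gomes & Scarlett (2021) showed that an elimination algorithm plays only a bounded number of actions that are more than $\Delta$ below the optimum. They noted that this guarantee is fragile, since a wrong kernel can eliminate the maximizer, and they left the effect of kernel uncertainty on the lenient regret open. They also found experimentally, with kernels learned online, that knowing the good-action threshold speeds up the search.

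These observations raise a common question: to what extent can knowledge of the threshold replace knowledge of the kernel? We answer it for stationary kernels.

- Theorem 1 gives an algorithm with bounded lenient regret for any family of stationary kernels, including the family of all of them. It needs no norm bound, and it plays $\widetilde O(s\min\{s,H\}/\Delta^2)$ bad actions.
- Theorem 2 gives a matching lower bound for all adaptive algorithms. In the worst case, the number of hyperparameters *multiplies* the sample complexity, until the effective dimension has been squared.
- Theorem 3 shows that kernel uncertainty can also force the learner to explore far from the optimum. The $1/\Delta$ hinge regret of elimination is then unattainable.

### 1.1 Related Work

Lenient regret was introduced by Merlis & Mannor (2021). We build on its GP formulation in Cai et al. (2021), whose guarantees assume that the kernel and norm bound are known.

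Unknown length-scales and norms were treated by Berkenkamp et al. (2019) and Ziomek et al. (2024), and finite lists of feature maps by Kassraie et al. (2023). These works bound the standard regret, which grows with $T$. Adaptation to unknown smoothness is impossible for the standard regret (Locatelli & Carpentier, 2018; Liu & Singh, 2023). The former work also shows that knowing the optimal value restores adaptivity for Hölder classes. Our lower bounds have a different source, since they hold when the optimal value is known and all candidate kernels obey the same complexity bound.

A quadratic price for unknown structure is familiar in *estimation*. It arises for linear functionals of sparse vectors (Cai & Low, 2004; Collier et al., 2017) and for pointwise denoising with an unknown filter (Harchaoui et al., 2015). Those lower bounds do not transfer to our problem, in which any single function value can be learned from $O(1/\Delta^2)$ repeated samples. In sparse linear bandits, Hao et al. (2020) and Jang et al. (2022) obtained $T^{2/3}$ lower bounds from actions that are informative but costly. Theorem 3 realizes their mechanism with stationary kernels on an interval.

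Our upper bound combines several existing ideas:

- pairwise comparison of estimators (Cai & Low, 2004; Goldenshluger & Lepski, 2008);
- importance weighting (Camilleri et al., 2021);
- sampling densities that increase towards the boundary (Avron et al., 2019; Meyer & Musco, 2020);
- a determinantal identity (Dereziński et al., 2020);
- testing proposed actions against a threshold (Feng et al., 2025).

The proof of Theorem 2 uses Lindeberg's replacement method, together with a "no short linear relation" event reminiscent of generic-group lower bounds (Shoup, 1997).

## 2 Problem Setup

Let $D=[0,1]^d$, with $d$ treated as a constant. In round $t$, the learner selects $x_t\in D$ and observes $y_t=f(x_t)+z_t$, where the $z_t\sim N(0,\sigma^2)$ are independent. We normalize so that $|f|\le1$ and $0<\sigma\le1$.

We assume that $f\in\mathcal F_k(B)$, the RKHS ball of radius $B\ge1$, for a *stationary* kernel
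$$k(x,x')=\int\cos\big(\omega\cdot(x-x')\big)\,d\mu(\omega).$$
Here $\mu$ is a finite measure, and $k(x,x)\le1$ unless we explicitly rescale. The learner knows a family $\mathcal K$ of stationary kernels containing $k$, but knows neither $k$ nor $B$.

### 2.1 Lenient Regret and Good-Action Identification

The learner is given a threshold $\eta$. An action is *good* if $f(x)\ge\eta$, and *bad* otherwise. We write $\Delta=f(x^*)-\eta$, where $x^*$ maximizes $f$, and assume that $\Delta\in(0,1]$. The three lenient regrets of Cai et al. (2021) are then
$$\widetilde R^{\rm ind}_T=\sum_{t\le T}\mathbb 1\{f(x_t)<\eta\},\qquad \widetilde R^{\rm hinge}_T=\sum_{t\le T}(\eta-f(x_t))_+,\qquad \widetilde R^{\rm gap}_T=\widetilde R^{\rm hinge}_T+\Delta\widetilde R^{\rm ind}_T.$$
In *good-action identification*, the learner must stop and return a good action.

### 2.2 Complexity Measures

**Effective dimension.** For a finitely supported probability measure $\nu$ on $D$, let $k_\nu$ be the kernel operator on $L^2(\nu)$. Define
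$$d_{\rm eff}(k,\tau)=\sup_\nu\operatorname{tr}\big[k_\nu(k_\nu+\tau I)^{-1}\big],\qquad s_k(\epsilon)=\min\big\{s\in\mathbb N: d_{\rm eff}(k,\epsilon^2/s)\le s\big\}.$$
A kernel of rank $s$ has $s_k(\epsilon)\le s$. More generally, let $\gamma_N=\max\frac12\ln\det(I+\mathbf K_N)$, where the maximum is over kernel matrices of $N$ points. Lemma 1 below implies that
$$s_k(\epsilon)\le 3\gamma_N+1\quad\text{whenever}\quad\epsilon^2N\ge3\gamma_N+1. \tag{1}$$
Thus, $s_k(\epsilon)$ is bounded by the information gain at the sample size needed with a known kernel.

**Number of hyperparameters.** We say that $\mathcal K$ has *dimension* $H\ge1$ if, for every $u\in(0,1]$, it is covered by $(2/u)^H$ balls of radius $u$ in the supremum norm on $D\times D$. A list of $M\ge2$ kernels has dimension $\log_2M$. A family depending in a Lipschitz manner on $m$ bounded parameters has dimension $\widetilde O(m)$. For the family of all stationary kernels, we set $H=\infty$.

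**Resolution.** Let $X_r=2^{-r}\{0,\dots,2^r\}^d$. The *resolution* $r_f$ is the smallest $r\ge1$ such that $\max_{X_r}f\ge\eta+\Delta/2$. For a fixed Hölder continuous kernel, $r_f=O(\log(2B/\Delta))$.

The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $r_f$ and of logarithms, with exponents that may depend on $d$.

### 2.3 Compare-and-Verify Algorithm

**Sampling distribution.** For $x\in X_r$, let $b_i(x)=2^r\min\{x_i,1-x_i\}$ be its distance to the boundary in coordinate $i$, measured in grid steps. Define
$$\rho(x)=\prod_{i=1}^d\frac{3}{1+b_i(x)},\qquad \kappa=\sum_{x\in X_r}\rho(x)\le(12r)^d.$$
For functions on $X_r$, we use the inner product $\langle g,g'\rangle=\sum_x\rho(x)g(x)g'(x)$ and its norm $\|\cdot\|$. Set $e_x=\mathbb 1_{\{x\}}/\rho(x)$, so that $g(x)=\langle g,e_x\rangle$. A kernel $K$ acts as the operator $(Kg)(x)=\langle K(x,\cdot),g\rangle$, and its *smoother* is
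$$A_K=K(K+I)^{-1}.$$

**Proposing an action.** Given $(n,r,s)$, consider the rescaled candidates
$$\mathcal C=\big\{2^ik\;:\;k\in\mathcal K,\ i\in\{0,\dots,r\},\ d_{\rm eff}(2^ik,1)\le s\big\}.$$
If $\mathcal C$ is empty, propose any action. Otherwise, proceed as follows:

1. Sample $n$ points independently from $\rho/\kappa$, and form $\hat g=\frac\kappa n\sum_ty_te_{x_t}$.
2. Choose $\hat K\in\mathcal C$ that minimizes, to within $1/n$, the discrepancy
$$\operatorname{disc}(K)=\sup_{K'\in\mathcal C}\|A_{K+K'}\hat g-A_{2K}\hat g\|_\infty.$$
3. Propose a maximizer of $A_{2\hat K}\hat g$.

The second step selects a kernel whose estimate changes little when any other candidate is added to it.

**The full algorithm.** The inputs are $\mathcal K$, $\eta$ and $\delta$. For $n=1,2,4,\dots$, and for all powers of two $r,s\le n$, repeat the following $\lceil\log_2(2/\delta)\rceil$ times:

1. Propose an action using $(n,r,s)$, and sample it $n$ further times.
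2. Suppose that this is the $q$-th proposal overall. If its sample mean is at least $\eta+\sqrt{2\ln(8q^2/\delta)/n}$, stop and return it.

For the lenient regret, the returned action is played in all remaining rounds.

## 3 Lenient Regret Bounds

We now state the main results. Their proofs are given in Appendix B.

### 3.1 Upper Bound

**Theorem 1** *(Lenient Regret with an Unknown Kernel).* *Let $\mathcal K$ have dimension $H\in[1,\infty]$, and let $k\in\mathcal K$, $f\in\mathcal F_k(B)$ and $\delta\in(0,1)$. Define*
$$s=s_k\Big(\frac{\Delta}{100B}\Big),\qquad\Lambda=r_f+\ln\frac{2sB}{\Delta\delta},\qquad N_{\max}=C\Lambda^C\,\frac{s\min\{s,H\}}{\Delta^2},$$
*where $C$ depends only on $d$. With probability at least $1-\delta$, the algorithm of Section 2.3 satisfies the following:*

*(i) it returns a good action after at most $N_{\max}$ samples;*

*(ii) for all $T$, we have $\widetilde R_T^{\rm ind}\le N_{\max}$ and $\widetilde R_T^{\rm hinge}\le\widetilde R_T^{\rm gap}\le2N_{\max}$.*

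**Specialization to SE and Matérn kernels.** We combine (1) with known bounds on $\gamma_N$ (Srinivas et al., 2010; Vakili et al., 2021). This shows that $s$ is polylogarithmic for the squared exponential (SE) kernel, and that $s=\widetilde O((B/\Delta)^{d/\nu})$ for the Matérn-$\nu$ kernel. If the length-scales and smoothness are only known to lie in compact ranges, then $H=O(1)$. For constant $B$, Theorem 1 gives the following bounds, up to logarithmic factors.

| What the learner knows about $k$ | $k$ is SE | $k$ is Matérn-$\nu$ |
|---|---|---|
| Its parametric form | $\Delta^{-2}$ | $\Delta^{-2-d/\nu}$ |
| Only that it is stationary | $\Delta^{-2}$ | $\Delta^{-2-2d/\nu}$ |

**Comparison to known-kernel bounds.** The first row matches, up to logarithms, the lower bounds that Cai et al. (2021, Theorem 3) proved for a *known* kernel and norm. Their upper bound is defined by a condition of the form $N\lesssim\gamma_N^2/\Delta^2$, and it is finite for the Matérn kernel only when $d<2\nu$. The second row holds for all $d$ and $\nu$, and assumes nothing beyond stationarity.

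**Discussion.** The threshold is essential. Without it, bounded lenient regret is impossible even when the kernel is a known Matérn kernel and only $B$ is unknown (see Appendix A). We make no claim of computational efficiency for the selection of $\hat K$.

### 3.2 Algorithm-Independent Lower Bounds

In both lower bounds, the algorithm may know $\mathcal K$, $B$, $\sigma$, $\eta$ and $\Delta$.

**Theorem 2** *(Lower Bound on the Number of Bad Actions).* *There are universal constants $c,C>0$ such that the following holds. Let $\Delta\le\sigma/2$, $B\ge1$ and $\theta\in[2\Delta/B,1]$. Let $s$ and $H$ be integers with $CL\le H\le s$, where $L=\ln^2(s\sigma/\Delta)$.*

*There is a family of at most $2^H$ stationary kernels, each of rank at most $s$ and with $k(x,x)=\theta^2$, having the following property. For any algorithm, there are a kernel $k$ in the family and a function $f\in\mathcal F_k(B)$, with $f(x^*)=2\Delta$ and $r_f\le CL$, such that with probability at least $0.9$, the first*
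$$\Big\lfloor\frac{c\,\sigma^2sH}{\Delta^2L^2}\Big\rfloor$$
*actions are all bad.*

For constant $\sigma$, Theorems 1 and 2 match up to logarithmic factors. The case $H>s$ follows from the case $H=s$. When $H<CL$, the upper bound is already $\widetilde O(s/\Delta^2)$, the known-kernel rate.

The hard functions have the simple form $f\propto k(\cdot,x^*)$. If the kernel is revealed, Theorem 1 with $H=1$ solves the same instances with $\widetilde O(s/\Delta^2)$ samples. The factor $H$ is therefore due to kernel uncertainty alone.

**Specialization to Matérn-type information gain.** Take $\theta=2\Delta/B$ and $H=s=\lfloor\theta^{-d/\nu}\rfloor$, and let $a=d/(2\nu+d)$. For all $N$, every hard kernel satisfies
$$\gamma_N\le\frac s2\ln\Big(1+\frac{N\theta^2}s\Big)\le\frac{s^{1-a}\theta^{2a}N^a}{2a}\le\frac{N^a}{2a}.$$
Hence, the exponent $2+2d/\nu$ in the table is optimal over stationary kernels whose information gain grows at most at the Matérn rate.

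With a known kernel, the hinge regret improves on the indicator regret by a factor of $\Delta$, because exploration can be confined to nearly optimal actions. The next result shows that this saving can disappear.

**Theorem 3** *(Lower Bound on the Hinge Regret).* *Fix $\sigma$, let $\Delta$ be sufficiently small, and let $S\ge1$ be a power of two. There is a family of at most $2\Delta^{-4}$ stationary kernels, each of rank $O(S\log^5\frac1\Delta)$, having the following property.*

*For any algorithm, there are a kernel $k$ in the family and a function $f\in\mathcal F_k(1)$, with $f(x^*)=2\Delta$ and $r_f=O(\log S+\log^2\frac1\Delta)$, such that with probability at least $0.9$,*
$$\widetilde R_T^{\rm gap}\ge\widetilde R_T^{\rm hinge}=\Omega\Big(\frac{\sigma^2S}{\Delta^2\log^{13}(1/\Delta)}\Big)\qquad\text{for all }T\ge\sigma^2S/\Delta^3.$$

Here $H=O(\log\frac1\Delta)$. Theorem 1 is therefore tight for these families for the hinge and large-gap regrets as well.

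**Consequences for the standard regret.** Choosing $\Delta$ as a function of $T$ in Theorem 2 with $H=s$ gives cumulative regret $\widetilde\Omega(s\sqrt T)$ for $T\ge s^2$, subject to the theorem's condition $s\ge CL$. These kernels have $\gamma_T=O(s\log T)$. Thus, the factor $\sqrt{\gamma_T}$ separating $\gamma_T\sqrt T$ from the known-kernel rate cannot be removed in general.

Taking $S=1$ and $\Delta=(\sigma^2/T)^{1/3}$ in Theorem 3 gives regret $\widetilde\Omega(T^{2/3})$. This holds even though every candidate kernel has $\gamma_T=\operatorname{poly}(\log T)$.

## 4 Conclusion

We have determined, up to logarithmic factors, the worst-case cost of not knowing a stationary kernel, both for good-action identification and for the number of bad actions. For the hinge regret, our bounds match when $H$ is of order $\log\frac1\Delta$, and the dependence on larger $H$ remains open. Our lower bounds concern the worst family of a given dimension, so particular families may be easier. It would also be of interest to attain Theorem 1 efficiently.

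## References

- Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. A universal sampling method for reconstructing signals with simple Fourier transforms. *STOC*, 2019.
- Berkenkamp, F., Schoellig, A. P., and Krause, A. No-regret Bayesian optimization with unknown hyperparameters. *JMLR*, 2019.
- Cai, T. T. and Low, M. G. Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.*, 2004.
- Cai, X., Gomes, S., and Scarlett, J. Lenient regret and good-action identification in Gaussian process bandits. *ICML*, 2021.
- Camilleri, R., Jamieson, K., and Katz-Samuels, J. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
- Collier, O., Comminges, L., and Tsybakov, A. B. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, 2017.
- Dereziński, M., Khanna, R., and Mahoney, M. W. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.
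- Feng, Q., Ma, T., and Zhu, R. Satisficing regret minimization in bandits. *ICLR*, 2025.
- Goldenshluger, A. and Lepski, O. Universal pointwise selection rule in multivariate function estimation. *Bernoulli*, 2008.
- Hao, B., Lattimore, T., and Wang, M. High-dimensional sparse linear bandits. *NeurIPS*, 2020.
- Harchaoui, Z., Juditsky, A., Nemirovski, A., and Ostrovsky, D. Adaptive recovery of signals by convex optimization. *COLT*, 2015.
- Jang, K., Zhang, C., and Jun, K.-S. PopArt: Efficient sparse regression and experimental design for optimal sparse linear bandits. *NeurIPS*, 2022.
- Janz, D., Akhavan, A., and Tsybakov, A. B. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
- Kassraie, P., Emmenegger, N., Krause, A., and Pacchiano, A. Anytime model selection in linear bandits. *NeurIPS*, 2023.
- Li, Z. and Scarlett, J. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.
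- Liu, Y. and Singh, A. Adaptation to misspecified kernel regularity in kernelised bandits. *AISTATS*, 2023.
- Locatelli, A. and Carpentier, A. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.
- Ma, C. and Scarlett, J. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- Merlis, N. and Mannor, S. Lenient regret for multi-armed bandits. *AAAI*, 2021.
- Meyer, R. A. and Musco, C. The statistical cost of robust kernel hyperparameter tuning. *NeurIPS*, 2020.
- Shoup, V. Lower bounds for discrete logarithms and related problems. *EUROCRYPT*, 1997.
- Srinivas, N., Krause, A., Kakade, S. M., and Seeger, M. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.
- Vakili, S., Khezeli, K., and Picheny, V. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
- Ziomek, J., Adachi, M., and Osborne, M. A. Bayesian optimisation with unknown hyperparameters: Regret bounds logarithmically closer to optimal. *NeurIPS*, 2024.

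# Supplementary Material

## A Discussion on the Need for the Threshold

The following is a standard hidden-bump argument. Suppose that the learner knows $\Delta\le1/4$ and a Matérn kernel, but knows neither $\eta$ nor $B$. Every smooth function then belongs to the RKHS. We claim that for some smooth $f$, the lenient regret is unbounded with probability at least $1/3$.

Let $f_0\ge0$ be smooth, have maximum $2\Delta$, and vanish on one half of $D$. If $f_0$ does not prove the claim, then there is an $n$ such that this half is sampled at most $n$ times with probability at least $1/2$. Among $3n$ disjoint balls in that half, one is therefore never sampled with probability at least $1/3$.

Now add a smooth bump of height $4\Delta$ inside that ball. The probability of never sampling the ball is unchanged, and every action outside it is bad.

## B Proofs of Main Results

In Sections B.1–B.3, $C$ denotes a constant that depends only on $d$ and may change from line to line.

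### B.1 Auxiliary Results

The first lemma collects standard facts. See Janz et al. (2026) for a detailed study of effective dimension and information gain.

**Lemma 1** *(Effective Dimension).*

*(i) $d_{\rm eff}(K+K',\tau)\le d_{\rm eff}(K,\tau)+d_{\rm eff}(K',\tau)$.*

*(ii) $d_{\rm eff}(k,\epsilon^2/s)\le s$ for every $s\ge s_k(\epsilon)$.*

*(iii) If $k(x,x)\le1$, then $d_{\rm eff}(k,1/N)\le3\gamma_N$.*

*Proof.* For (i), add the inequality $\operatorname{tr}[K_\nu(K_\nu+K_\nu'+\tau I)^{-1}]\le\operatorname{tr}[K_\nu(K_\nu+\tau I)^{-1}]$ to its counterpart for $K'$. Part (ii) holds because $\tau\,d_{\rm eff}(k,\tau)$ is nondecreasing in $\tau$.

For (iii), draw $x_1,\dots,x_N$ independently from $\nu$, and let $\Sigma=\mathbb E[k_x\otimes k_x]$ act on the RKHS. The posterior variance with unit regularization is
$$\sigma_{t-1}^2(x)=\Big\langle k_x,\Big(I+\sum_{i<t}k_{x_i}\otimes k_{x_i}\Big)^{-1}k_x\Big\rangle_k.$$
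Operator convexity of the inverse gives $\mathbb E\sigma_{t-1}^2(x_t)\ge\operatorname{tr}[\Sigma(I+N\Sigma)^{-1}]$. Now sum over $t$ and use $\sum_t\sigma_{t-1}^2(x_t)\le2\gamma_N/\ln2$ (Srinivas et al., 2010). The claim follows because $\Sigma$ and $k_\nu$ have the same nonzero eigenvalues. ∎

**Lemma 2** *(One Design for All Stationary Kernels).* *For every stationary kernel $K$, of any scale, and every $x\in X_r$,*
$$\langle e_x,A_Ke_x\rangle=\sup_{g}\frac{g(x)^2}{\|g\|^2+\|g\|_K^2}\le d_{\rm eff}(K,1),$$
*where the supremum is over nonzero $g$ in the RKHS of $K$.*

*Proof.* The restrictions of RKHS functions to $X_r$ are the functions $K^{1/2}h$, and the smallest RKHS norm of an extension equals the smallest possible $\|h\|$. Maximizing $\langle h,K^{1/2}e_x\rangle^2/\langle h,(K+I)h\rangle$ gives the equality. The same identity holds for any positive weights on a finite set.

Let $W$ be a box of grid points with $\lfloor b_i(x)/2\rfloor+1$ points in direction $i$, and let $\nu$ be uniform on $W$. Define
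$$v_W(y)=\sup_g\frac{g(y)^2}{\|g\|_{L^2(\nu)}^2+\|g\|_K^2}.$$
By the identity above, the average of $v_W$ over $W$ equals $\operatorname{tr}[K_\nu(K_\nu+I)^{-1}]$. Hence, some $y\in W$ has $v_W(y)\le d_{\rm eff}(K,1)$.

This value depends only on the kernel matrix of $W$. By stationarity, we may therefore translate $W$ so that $y=x$. The translated box lies within $b_i(x)/2$ steps of $x$ in direction $i$, so it is contained in $X_r$. Each of its points $x'$ satisfies
$$\rho(x')\ge\prod_i\frac3{1+3b_i(x)/2}\ge\prod_i\frac2{1+b_i(x)}\ge\frac1{|W|}.$$
Thus, $\|g\|\ge\|g\|_{L^2(\nu)}$, and the inequality follows. ∎

The next identity is known (Dereziński et al., 2020), and we include its short proof.

**Lemma 3** *(Smoothers Are Averages of Projections).* *Let $K=\sum_ja_j\otimes a_j$ be a finite sum. There is a distribution on index sets $S$ such that $A_K=\mathbb E[P_S]$, where $P_S$ is the orthogonal projection onto the span of $\{a_j\}_{j\in S}$. Moreover, $\mathbb E|S|=\operatorname{tr}A_K$ and $\mathbb E|S|^3\le(1+\operatorname{tr}A_K)^3$.*

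*Proof.* Let $G(S)$ be the Gram determinant of $\{a_j\}_{j\in S}$, with $G(\emptyset)=1$. Then $\det(I+zK)=\sum_Sz^{|S|}G(S)$. Choose $S$ with probability $G(S)/\det(I+K)$.

Appending an arbitrary vector $Z$ to the list of the $a_j$ gives
$$\det(I+K+Z\otimes Z)=\sum_SG(S)\big(1+\|Z-P_SZ\|^2\big).$$
The left-hand side equals $\det(I+K)\big(1+\langle Z,(I+K)^{-1}Z\rangle\big)$. Hence, $(I+K)^{-1}=I-\mathbb E[P_S]$.

The generating function $\det(I+zK)/\det(I+K)$ shows that $|S|$ is distributed as a sum of independent Bernoulli variables with total mean $t=\operatorname{tr}A_K$. Its third moment is therefore at most $t^3+3t^2+t$. ∎

### B.2 Bounding the Noise Uniformly over Kernels

**Lemma 4.** *Consider a proposal with parameters $(n,r,s)$. Let $Z=\hat g-f$ and $E=\kappa^3rs\min\{s,H\}/n$. If $E\le1$, then with probability at least $1/2$,*
$$\sup_{K_1,K_2\in\mathcal C}\|A_{K_1+K_2}Z\|_\infty\le C\sqrt E.$$

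*Proof.* Throughout, let $K=K_1+K_2$ with $K_1,K_2\in\mathcal C$. Lemmas 1 and 2 give
$$\langle e_x,A_Ke_x\rangle\le2s,\qquad\operatorname{tr}A_K=\sum_x\rho(x)\langle e_x,A_Ke_x\rangle\le2\kappa s. \tag{2}$$

**Step 1: A single linear functional.** For fixed $w$, the quantity $\langle Z,w\rangle$ is a centered average of the independent variables $\kappa y_tw(x_t)$. Since $\mathbb E[|y_t|^p\mid x_t]\le9\,p!$, their $p$-th absolute moments are at most $9\,p!\,\kappa\|w\|^2(\kappa\|w\|_\infty)^{p-2}$ for $p\ge2$. Bernstein's inequality gives, with probability at least $1-2e^{-u}$,
$$|\langle Z,w\rangle|\le C\Big(\|w\|\sqrt{\kappa u/n}+\|w\|_\infty\,\kappa u/n\Big). \tag{3}$$

**Step 2: Rounding the kernel.** We have $\mathbb E\|Z\|^2\le2\kappa|X_r|/n$, so $\|Z\|^2\le16\kappa|X_r|/n$ with probability at least $7/8$. Suppose that this event holds.

If $|K-\widetilde K|\le\zeta$ on $X_r\times X_r$, then the resolvent identity gives $\|A_K-A_{\widetilde K}\|_{\rm op}\le\kappa\zeta$. Each of $\kappa$, $|X_r|$ and $\|e_x\|$ is at most $2^{Cr}$. We can therefore fix $\zeta=2^{-Cr}$ small enough that
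$$\|(A_K-A_{\widetilde K})Z\|_\infty\le\frac1{\sqrt n},\qquad|\langle Z,(A_K-A_{\widetilde K})Z\rangle|\le\frac1n,\qquad|\operatorname{tr}(A_K-A_{\widetilde K})|\le1. \tag{4}$$

**Step 3: The case $H\le s$.** The sums $K_1+K_2$ have a $\zeta$-net of size $e^{CrH}$ consisting of such sums. Consider $w=A_Ke_x$. By (2), $A_K^2\preceq A_K$ and the Cauchy–Schwarz inequality, we have $\|w\|^2\le2s$ and $\|w\|_\infty\le2s$.

Apply (3) with $u=CrH$ to all $K$ in the net and all $x\in X_r$. The total failure probability is at most $1/8$. Together with (4), this gives
$$\|A_KZ\|_\infty\le C\big(\sqrt{\kappa rsH/n}+\kappa rsH/n\big)\le C\sqrt E$$
for every $K$.

**Step 4: The case $H>s$.** Here we use only stationarity. On $X_r$, frequencies matter only modulo $2\pi2^r$ in each coordinate, and the spectral measure of $K$ has mass at most $2^{r+1}$. Rounding frequencies to a fixed grid $\Omega$ of size $2^{Cr}$ therefore produces a kernel $\widetilde K$ within $\zeta$ of $K$. This kernel is a nonnegative combination of the operators $\phi\otimes\phi$, where $\phi$ ranges over the dictionary
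$$\{\cos(\omega\cdot x),\ \sin(\omega\cdot x):\omega\in\Omega\}.$$

Let $S$ be a set of $p$ dictionary elements, and let $w$ be a unit vector in their span. Apply Lemma 2 to the kernel $t\sum_\omega\cos(\omega\cdot(x-x'))$, where the sum is over the frequencies in $S$. This kernel has rank at most $2p$, so letting $t\to\infty$ gives $\|w\|_\infty^2\le2p$.

Now apply (3) with $u=Crp$ to a $\frac12$-net of the unit sphere of each such span. For each $p$, these nets contain at most $(10|\Omega|)^p$ vectors in total. Hence, with probability at least $7/8$, all $S$ satisfy
$$\|P_SZ\|^2\le C\big(\kappa r|S|/n+\kappa^2r^2|S|^3/n^2\big). \tag{5}$$

The event (5) does not depend on $K$. By (2) and (4), we have $\operatorname{tr}A_{\widetilde K}\le2\kappa s+1$. Averaging (5) over the distribution from Lemma 3 and using (4) again, we obtain
$$\langle Z,A_KZ\rangle\le C\big(\kappa^2rs/n+\kappa^5r^2s^3/n^2\big).$$
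Finally, the Cauchy–Schwarz inequality and (2) give
$$|(A_KZ)(x)|^2\le\langle e_x,A_Ke_x\rangle\langle Z,A_KZ\rangle\le C(E+E^2).\qquad∎$$

### B.3 Bounding the Number of Bad Actions (Theorem 1)

Let $s'\in[s,2s)$ be a power of two, and let $i\ge0$ be the largest integer such that
$$2^{-i}\ge\frac{\Delta^2}{10^4B^2s'}.$$
Let $r$ be the smallest power of two that is at least $\max\{r_f,i\}$, so that $r\le C\Lambda$. Consider a proposal with parameters $(n,r,s')$. By Lemma 1(ii), the kernel $K^*=2^ik$ belongs to $\mathcal C$.

**Bias.** Let $K=K^*+K'$ for any $K'\in\mathcal C$. Then $\|f\|_K\le\|f\|_{K^*}\le2^{-i/2}B$. On $X_r$, write $f=K^{1/2}h$ with $\|h\|\le\|f\|_K$. Since $K(K+I)^{-2}\preceq A_K$, inequality (2) gives
$$|f(x)-(A_Kf)(x)|=|\langle h,K^{1/2}(K+I)^{-1}e_x\rangle|\le2^{-i/2}B\sqrt{2s'}\le\frac\Delta{50}.$$

**Selection.** Suppose that $n\ge C\kappa^3rs\min\{s,H\}/\Delta^2$ with $C$ large enough. By Lemma 4, with probability at least $1/2$,
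$$\|A_{K^*+K'}\hat g-f\|_\infty\le0.03\Delta\quad\text{for all }K'\in\mathcal C. \tag{6}$$
This includes $K'=K^*$, so $\operatorname{disc}(K^*)\le0.06\Delta$. Applying (6) with $K'=\hat K$, we find that
$$\|A_{2\hat K}\hat g-f\|_\infty\le\operatorname{disc}(\hat K)+\|A_{\hat K+K^*}\hat g-f\|_\infty\le0.09\Delta+\frac1n\le\frac\Delta8.$$
Since $r\ge r_f$ and the grids are nested, the proposed action has value at least $\eta+\Delta/4$.

**Verification.** The $q$-th sample mean deviates from its expectation by more than $\sqrt{2\ln(8q^2/\delta)/n}$ with probability at most $\delta/(4q^2)$. Hence, with probability at least $1-\delta/2$, no such deviation occurs for any $q$. On this event, every accepted action is good. Moreover, an action of value at least $\eta+\Delta/4$ is accepted once $n\ge128\ln(8q^2/\delta)/\Delta^2$.

Let $J=\lceil\log_2(2/\delta)\rceil$. At budget $n=2^j$, we have $q\le(j+1)^3J$. Since $\kappa\le(12r)^d$, all the requirements on $n$, including $n\ge\max\{r,s'\}$, hold for some
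$$n=2^j\le C\Lambda^Cs\min\{s,H\}/\Delta^2.$$
The $J$ independent proposals with parameters $(n,r,s')$ all fail with probability at most $2^{-J}\le\delta/2$. The number of samples used up to the end of this budget is at most $4n(j+1)^2J\le N_{\max}$. This proves (i).

Part (ii) follows because no bad action is played after stopping, and each earlier round has regret at most $2$. ∎

### B.4 Proof of the Lower Bound on Bad Actions (Theorem 2)

In this section and the next, all functions depend only on the first coordinate, so we take $D=[0,1]$. We write $\|u\|_{\mathbb T}$ for the distance from $u$ to the nearest integer.

The hard function is a sum of $h$ components that all peak at $x^*$. Away from $x^*$, each component is too weak to be learned. We show that the components can be replaced, one at a time, by functions that do not depend on $x^*$.

**Step 1: Parameters.** Let $q=\lceil\log_2(1000s)\rceil$, $\ell=\lceil C_1L\rceil$ and $N=2^\ell$. Choose the universal constant $C_1$ large enough that
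$$N^{1/4}\ge600\,sq\,\big(1+2s^2\sigma^2/\Delta^2\big)^q. \tag{7}$$
Define
$$h=\Big\lfloor\frac H{2000\ell}\Big\rfloor,\qquad b=\Big\lfloor\frac s{2h}\Big\rfloor,\qquad\alpha=8\sqrt{\frac\ell b},\qquad n=\Big\lfloor\Big(\frac{h\sigma}{2\Delta\alpha}\Big)^2\Big\rfloor.$$
The assumption $CL\le H\le s$ gives $h\ge1$ and $b\ge1000\ell$, so that $\alpha<1/3$. Since $hb\ge s/4$, we have
$$\frac{c\,\sigma^2sH}{\Delta^2L^2}\le n\le\frac{s^2\sigma^2}{\Delta^2}.$$

We say that a set $V\subset[0,1]$ *resonates* with $x^*$ if
$$\Big\|\sum_{t=1}^p\epsilon_t(v_t-x^*)\Big\|_{\mathbb T}<N^{-1/2}$$
for some $p\le q$, some $v_1,\dots,v_p\in V$ (with repetitions allowed), and some signs $\epsilon_t\in\{\pm1\}$ with $\sum_t\epsilon_t\ne0$.

**Step 2: A codebook.** For each $j\in\{1,\dots,N\}$, we choose frequencies $\omega_{j,i}\in\{1,\dots,N\}$ and phases $\vartheta_{j,i}$, and set
$$\phi_j(u)=\frac1b\sum_{i=1}^b\cos(2\pi\omega_{j,i}u),\qquad\psi_j(u)=\frac1b\sum_{i=1}^b\cos(2\pi\omega_{j,i}u+\vartheta_{j,i}).$$

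**Lemma 5.** *The frequencies and phases can be chosen so that the following hold.*

*(a) For every $j$, we have $|\psi_j(u)|\le\alpha$ for all $u$, and $|\phi_j(u)|\le\alpha$ whenever $\|u\|_{\mathbb T}\ge N^{-1/2}$.*

*(b) If $p\le q$ and $\{v_1,\dots,v_p\}$ does not resonate with $x^*$, then*
$$\Big|\frac1N\sum_j\prod_{t=1}^p\phi_j(v_t-x^*)-\frac1N\sum_j\prod_{t=1}^p\psi_j(v_t)\Big|\le N^{-1/4}.$$

*Proof.* Draw all frequencies and phases independently and uniformly. Summing a geometric series gives
$$|\mathbb E\cos(2\pi\omega u)|\le\frac1{2N\|u\|_{\mathbb T}}. \tag{8}$$

For (a), the relevant expectations are at most $N^{-1/2}$ in absolute value. By Hoeffding's inequality, a deviation of $\alpha/2$ at a given point has probability at most $2e^{-8\ell}$. Take a union bound over the $2N$ functions and a grid of $N^2$ points. The centered functions are $4\pi N$-Lipschitz, and $N^{-1/2}+4\pi/N\le\alpha/2$. Thus, (a) holds with probability greater than $1/2$.

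For (b), we first compare expectations. Expand each product as an average over the ways of assigning its $p$ factors to the $b$ frequencies. For a given assignment, the expectation factorizes over the groups $I$ of factors that share a frequency. For $\phi_j$, a group contributes
$$2^{-|I|}\sum_{\epsilon\in\{\pm1\}^I}\mathbb E\cos\Big(2\pi\omega\sum_{t\in I}\epsilon_t(v_t-x^*)\Big).$$
For $\psi_j$, averaging over the phase retains exactly the terms with $\sum_t\epsilon_t=0$, in which $x^*$ cancels. By (8) and non-resonance, the two contributions differ by at most $N^{-1/2}$. All contributions are bounded by one, so the two expected products differ by at most $qN^{-1/2}$.

It remains to compare the averages over $j$ with their expectations. At a given tuple, a deviation of $N^{-1/3}$ has probability at most $2\exp(-N^{1/3}/2)$. Take a union bound over both averages, all $p\le q$, and a grid of $N^{2p}$ tuples. Since $q\le\ell$ and $N=2^\ell$ is large, the total probability is below $1/2$. Lipschitz continuity extends the bound to all tuples, and the total error is at most
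$$qN^{-1/2}+2N^{-1/3}+8\pi q/N\le N^{-1/4}.\qquad∎$$

**Step 3: The hard instances.** Fix such a codebook. For $\mathbf j=(j_1,\dots,j_h)$ and $x^*\in[0,1]$, define
$$k_{\mathbf j}(x,x')=\frac{\theta^2}h\sum_{i=1}^h\phi_{j_i}(x-x'),\qquad f(x)=\frac{2\Delta}h\sum_{i=1}^h\phi_{j_i}(x-x^*).$$
There are at most $N^h\le2^H$ kernels, each stationary and of rank at most $2bh\le s$.

Since $f=2\Delta\theta^{-2}k_{\mathbf j}(\cdot,x^*)$, its RKHS norm is $2\Delta/\theta\le B$. Its maximum is $f(x^*)=2\Delta$, so $\eta=\Delta$. Its frequencies are at most $N$, so $r_f\le\ell+O(1)$.

Let $\mathcal E$ be the event that the first $n$ actions do not resonate with $x^*$. On $\mathcal E$, Lemma 5(a) gives $f(x_t)\le2\Delta\alpha<\eta$ for all $t\le n$. It therefore suffices to show that $\mathbb P(\mathcal E)\ge0.9$ when $x^*$ and $\mathbf j$ are drawn uniformly and independently.

**Step 4: The null model.** Suppose instead that the observations come from $\frac{2\Delta}h\sum_i\psi_{j_i}$. The actions are then independent of $x^*$.

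There are at most $(2n+1)^q$ signed lists of actions to consider. For each one, $(\sum_t\epsilon_t)x^*$ is uniform modulo one. Hence, by (7),
$$\mathbb P_{\rm null}(\mathcal E^c)\le2(2n+1)^qN^{-1/2}\le0.01. \tag{9}$$

**Step 5: Replacing one component.** Fix $x^*$ and the algorithm's internal randomness. Also fix the sum $g$ of $h-1$ components, each of which may be of either type. We compare the probability of $\mathcal E$ under the functions $g+\frac{2\Delta}h\chi$ in two cases, namely $\chi=\phi_j(\cdot-x^*)$ and $\chi=\psi_j$, with $j$ uniform.

Let $\mathbb E_g$ denote expectation when the function is $g$. The variables $\xi_t=(y_t-g(x_t))/\sigma$ are then independent standard Gaussians. Set
$$u_t=\frac{2\Delta}{h\sigma}\,\chi(x_t)\;\mathbb 1\big\{\{x_1,\dots,x_t\}\text{ does not resonate with }x^*\big\}.$$
Each $u_t$ is determined before $\xi_t$ is observed. Lemma 5(a) and the choice of $n$ give $\sum_{t\le n}u_t^2\le1$.

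For complex $z$, define
$$\mathcal L(z)=\exp\Big(z\sum_{t\le n}u_t\xi_t-\frac{z^2}2\sum_{t\le n}u_t^2\Big)=\sum_{p\ge0}z^p\mathcal L_p.$$
On $\mathcal E$, the quantity $\mathcal L(1)$ is the likelihood ratio. The probability of $\mathcal E$ under $g+\frac{2\Delta}h\chi$ is therefore $\mathbb E_g[\mathbb 1_{\mathcal E}\mathcal L(1)]$.

*Terms of degree above $q$.* We have
$$|\mathcal L(z)|=\mathcal L(\operatorname{Re}z)\exp\Big(\tfrac12(\operatorname{Im}z)^2\sum_tu_t^2\Big),\qquad\mathbb E_g\mathcal L(\operatorname{Re}z)=1.$$
Cauchy's formula on the circle $|z|=2$ then gives $\mathbb E_g|\mathcal L_p|\le e^22^{-p}$. Hence, these terms contribute at most $e^22^{-q}$ in each of the two cases.

*Terms of degree at most $q$.* The coefficient $\mathcal L_p$ is a homogeneous polynomial of degree $p$ in $u_1,\dots,u_n$. The sum of the absolute values of its coefficients is at most the coefficient of $z^p$ in $\exp(z\sum_t|\xi_t|+nz^2/2)$. Evaluating this series at $z=1/n$ bounds that coefficient by
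$$n^p\exp\Big(\frac1n\sum_t|\xi_t|+\frac12\Big).$$
By Jensen's inequality, the expectation of this bound is at most $6n^p$.

On $\mathcal E$, each monomial is a product of $p$ values of $\chi$ at non-resonant points, multiplied by $(2\Delta/h\sigma)^p\le1$. The transcript under $g$ does not depend on $j$, so we may average over $j$ with the transcript fixed. By Lemma 5(b), the two cases then differ by at most $6qn^qN^{-1/4}$ in total.

Combining the two bounds and using (7), one replacement changes $\mathbb P(\mathcal E)$ by at most
$$2e^22^{-q}+6qn^qN^{-1/4}\le\frac{0.025}s.$$
After $h\le s$ replacements, (9) gives $\mathbb P(\mathcal E)\ge0.96$ for the random hard instance. The same bound therefore holds for some fixed $(\mathbf j,x^*)$. ∎

### B.5 Proof of the Lower Bound on the Hinge Regret (Theorem 3)

We construct a known penalty that is small only on $2^m$ separated regions. The candidate kernels determine which region contains the peak. Sampling a wrong region reveals almost nothing, while sampling outside all of the regions is costly.

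**Step 1: Construction.** Let $m=\lceil4\log_2(1/\Delta)\rceil$, and choose an integer $P=\Theta(m^2)$ with $P\ge8m$ such that $[P,2P]$ contains distinct odd primes $p_1,\dots,p_m$. Set
$$Q=S\prod_ip_i,\qquad\theta_0(x)=\frac{Qx}S,\qquad\theta_i(x)=\frac{Qx}{p_i}.$$
Let $a\in\{\pm1\}^m$ and $y\in\{0,\dots,S-1\}$. By the Chinese remainder theorem, there is a point $x_{a,y}\in[0,1)$ such that $\theta_0(x_{a,y})\equiv y/S$ and $\theta_i(x_{a,y})\equiv a_i/p_i$ modulo one.

Let $F(v)=|\frac1S\sum_{j=0}^{S-1}e^{2\pi\mathrm ijv}|^2$ be the normalized Fejér kernel, which satisfies $\sum_yF(v-y/S)=1$. Define
$$U(x)=\frac1{8m}\sum_{i=1}^m\Big(\cos2\pi\theta_i(x)-\cos\frac{2\pi}{p_i}\Big)^2,\qquad G_a(u)=F(\theta_0(u))\cos^{2mP^2}\Big(\pi\sum_{i=1}^ma_i\theta_i(u)\Big).$$
The hard functions are
$$f_{a,y}(x)=-U(x)+2\Delta\,G_a(x-x_{a,y}).$$
Each has maximum $2\Delta$, attained at $x_{a,y}$, so $\eta=\Delta$.

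Define also
$$G_0(u)=\frac1{3m}\sum_{i=1}^m\sum_{j=0}^2\cos(2\pi j\theta_i(u)),\qquad k_a(x,x')=\tfrac12G_0(x-x')+\tfrac12G_a(x-x').$$
Both $G_0$ and $G_a$ have nonnegative Fourier coefficients that sum to one. Thus, each $k_a$ is a stationary kernel of rank $O(SmP^2)=O(Sm^5)$, and there are $2^m\le2\Delta^{-4}$ of them.

Each squared term in $U$ has three cosine coefficients, whose squares sum to at most $6.5$. Hence, $\|U\|_{G_0}^2\le3\cdot6.5/64<1/3$, and
$$\|f_{a,y}\|_{k_a}^2\le\tfrac23+8\Delta^2\le1.$$
All frequencies are at most $Q\operatorname{poly}(m)$, so $r_f=O(\log S+m\log m)$.

**Step 2: Cheap and costly actions.** Call $x$ *cheap* if there is a sign pattern $a'$ such that
$$\|\theta_i(x)-a_i'/p_i\|_{\mathbb T}\le\frac1{4mP}\quad\text{for all }i\ge1,$$
and *costly* otherwise. We have
$$(\cos2\pi v-\cos2\pi v')^2=4\sin^2\pi(v+v')\,\sin^2\pi(v-v'),\qquad|\sin\pi v|\ge2\|v\|_{\mathbb T}.$$
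Every costly action therefore satisfies
$$U(x)\ge U_0:=\frac1{2m(2mP)^4}=\Theta(m^{-13}).$$
For sufficiently small $\Delta$, we have $U_0\ge2\Delta$.

Now suppose that $x$ is cheap with pattern $a'\ne a$. Modulo one, $\sum_ia_i\theta_i(x-x_{a,y})$ is within $1/(4P)$ of $-\sum_{i:a_i\ne a_i'}2/p_i$. The magnitude of the latter sum lies in $[1/P,1/4]$, so the former is at distance at least $1/(2P)$ from the integers. The cosine factor in $G_a$ is then at most $\exp(-m\pi^2/4)\le2^{-m}$.

Averaging over uniform $(a,y)$, we obtain
$$\mathbb E_{a,y}\,G_a(x-x_{a,y})\le\begin{cases}2^{1-m}/S&\text{if }x\text{ is cheap},\\1/S&\text{for every }x.\end{cases} \tag{10}$$

**Step 3: Change of measure.** Let $n_1=\lfloor\sigma^2S/(400\Delta^2)\rfloor$ and $T_0=\lceil\sigma^2S/\Delta^3\rceil$. Stop the algorithm after $n_1$ costly actions or $T_0$ rounds, whichever comes first. A *hit* is a cheap action with $G_a(x-x_{a,y})>1/4$.

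Let $\mathbb P_0$ be the law of the stopped transcript under the reference function $-U$, and let $\mathbb P_{a,y}$ be its law under $f_{a,y}$. By (10) and Markov's inequality, the probability of a hit under $\mathbb P_0$, averaged over $(a,y)$, is at most $2^{3-m}T_0/S\le16\Delta$.

The chain rule for the KL divergence, together with $G_a^2\le G_a$ and (10), gives
$$\mathbb E_{a,y}\,\mathrm{KL}(\mathbb P_0\|\mathbb P_{a,y})\le\frac{2\Delta^2}{\sigma^2S}\big(n_1+2^{1-m}T_0\big)\le\frac1{200}+8\Delta^3.$$
By Pinsker's inequality, there is a pair $(a,y)$ for which a hit occurs under $\mathbb P_{a,y}$ with probability at most
$$16\Delta+\sqrt{1/400+4\Delta^3}\le0.1.$$

In the absence of a hit, every cheap action has hinge regret at least $\Delta/2$. Every costly action has hinge regret at least $U_0-\Delta\ge U_0/2\ge\Delta$. Hence, with probability at least $0.9$,
$$\widetilde R^{\rm hinge}_{T_0}\ge\min\Big\{\frac{n_1U_0}2,\frac{T_0\Delta}2\Big\}=\Omega\Big(\frac{\sigma^2S}{\Delta^2m^{13}}\Big).\qquad∎$$
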